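# QoS Routing with Many Additive Constraints: Polylogarithmic Approximation in $O(mK+n\log n)$ Expected Time

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider a directed network with $n$ nodes and $m$ links, each link carrying a nonnegative cost and $K$ n  onnegative additive weights. The multi-constrained path (MCP) problem asks for a path that meets a given bound on the cost and on each weight. One shortest path computation gives a path that exceeds the weight bounds by a factor $O(K)$. The published algorithms with a polylogarithmic factor need quasi-polynomial time. We obtain a polylogarithmic factor within the running time of the simple method. Our randomized algorithm performs $O(mK+n\log n)$ operations on real numbers in expectation, for arbitrary $K$ and any fixed $\epsilon>0$. With high probability it serves every destination for which the bounds can be met, exceeding the cost bound by a factor of at most $1+\epsilon$ and the weight bounds by a factor $O(\log^3(mK)\log^3K)$. At the price of a further factor $O(\log n)$ in cost and weights, all the paths can be placed in a single routing tree.**

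***Index Terms*— Multi-constrained path, robust shortest path, randomized algorithms, approximation algorithms, QoS routing.**

## I. Introduction

A route that supports a Quality-of-Service (QoS) guarantee has to meet several requirements at once. Many of them, such as delay, jitter and the logarithm of reliability, add up along the route. Their number becomes large when a requirement must hold in each of many traffic scenarios, or when many shared resources have separate budgets. Routes are recomputed whenever the network state changes, so a routing algorithm should cost little more than reading that state.

Xiao, Thulasiraman and Xue [17] treated one delay constraint by applying the primal simplex method to the linear programming relaxation. They showed that the path extracted from this relaxation can be arbitrarily far from optimal, and they proposed multiple constraints as a subject for further work. This paper is concerned with the Multi-Constrained Path (MCP) problem with an arbitrary number $K$ of constraints. Its min-max form is also called the robust shortest path problem.

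The fast algorithms for this problem are built on Dijkstra's algorithm. Jaffe [8] combined the weights into one length. Xue et al. [18] obtained in this way a factor $K$ in time $O(mK+n\log n)$. TAMCRA [5] and H_MCOP [10] use nonlinear lengths and keep a few labels at each node, but are heuristics. Approximation schemes exist for fixed $K$ [18], and Ashvinkumar [1] recently gave a near-linear time approximation algorithm for two weights.

Better factors for unrestricted $K$ have required much more time. Kasperski and Zieliński [9] obtained $O(\sqrt{n\log K/\log\log K})$ in polynomial time. Li, Xu and Zhang [11] obtained $O(\log n\log K)$ in time $n^{O(\log n)}$. Bamas, Li and Rohwedder [3] obtained $O(n^{\delta}\delta^{-2}\log K)$, with no loss in cost, in time $n^{O(1/\delta)}\mathrm{poly}(K)$. Carlson, Makarychev and Mosenzon [4] proved hardness of order $\log^2n/(\log\log n)^4$ for deterministic algorithms, assuming that NP is not contained in deterministic subexponential time. There has been recent progress in polynomial time on the related problem of submodular orienteering [15], [19].

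We show that a polylogarithmic factor can be reached in expected time $O(mK+n\log n)$. Apart from the term $n\log n$, this is linear in the size of the table of link weights. One run serves all destinations, and the cost bound is met within a factor $1+\epsilon$. Our factor, $O(\log^3(mK)\log^3K)$, is larger than that of [11].

The algorithm prices each constraint exponentially in the amount of it that a partial path has used, as in online routing [2]. The difficulty is that two paths to the same node have different prices, so neither need dominate the other. We let one replace the other only if it wins by a margin that pays for the difference in prices. Near ties are broken by geometrically distributed ranks, an idea taken from graph decomposition [12], [13] and skip lists [14]. A rank is raised only *after* a search has been made with it, and the search is then resumed. This keeps the number of labels small even though later searches depend on earlier random choices. Price updates are made sparse by sampling, in the spirit of [7].

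The paper is organized as follows. Section II defines the problem and recalls the linear length algorithm. Section III introduces the basic concepts, and Section IV presents the Ranked Label Setting (RLS) algorithm. Section V bounds the quality of its paths. Section VI bounds its running time and proves the main result, Theorem 3. Section VII treats optimization versions, routing trees and sparse weights. Section VIII is a summary.

## II. The MCP Problem and the Linear Length Algorithm

*Definition 1:* Let $G(V,E)$ be a directed network with $n$ nodes, $m$ links, no isolated nodes and a source $s$. Each link $e$ has a cost $c_e\ge0$ and a weight vector $d_e\in\mathbb R_{\ge0}^K$, where $K\ge2$. For a walk $p$, let $c(p)$ and $d(p)$ be the sums of these over its links. Given positive bounds $\Delta_0,\dots,\Delta_K$, a path $p$ is *feasible* if $c(p)\le\Delta_0$ and $d_i(p)\le\Delta_i$ for $1\le i\le K$. A node $t$ is feasible if there is a feasible $s$-$t$ path.

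**MCP problem:** For each feasible node $t$, find a feasible $s$-$t$ path.

We put $N=mK$ and fix $\epsilon\in(0,1]$. Constants in $O(\cdot)$ may depend on $\epsilon$. An arithmetic operation, a comparison, an evaluation of $\exp$ and the drawing of a uniform random number each take unit time. Inequalities between vectors, $\exp$ and the positive part $(\cdot)_+$ are taken componentwise, and $\|\cdot\|$ is the $\ell_1$ norm. It is enough to find walks, since removing cycles increases neither cost nor weights.

Scale the data so that $\Delta_1=\dots=\Delta_K=1$ and $\Delta_0=\Gamma:=8/\epsilon$. Delete every link that has a weight greater than 1. From now on $d_e\in[0,1]^K$.

*Linear length algorithm [8], [18].* Run Dijkstra's algorithm with link lengths $c_e+\|d_e\|/K$. This takes time $O(mK+n\log n)$ [6]. A feasible path has length at most $\Gamma+1$. So the path $p$ found to a feasible node satisfies

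$$c(p)\le\Gamma+1\le(1+\epsilon)\Gamma,\qquad d_i(p)\le2\Gamma K. \tag{1}$$

## III. Windows, Keys and Basic Concepts

We use the parameters

$$Z=\lceil4\log_2N\rceil,\quad h=\lceil\log_22K\rceil,\quad\gamma=\frac{\epsilon}{4h},\quad M=\frac{64Z}{\gamma},$$

$$B=\Big\lceil\frac{2048Z^2}{\epsilon}\Big\rceil,\quad\Lambda=\frac{48BZh}{\gamma},\quad\alpha=\Lambda\ln2K .$$

Since $h\le Z$, we have $B\ge8M$ and $B\ge10Z^2$. Also $\Lambda\ge8\Gamma$, $\Lambda=\Theta(Z^3h^2)$ and $\alpha=O(\log^3N\log^3K)$. For $j\ge0$ let

$$R_j=2\Gamma B^{-j},\qquad\mu_j=\frac{\gamma R_j}{2Z}.$$

Let $H$ be the least nonnegative integer with $KR_H\le\Lambda/4$. Then $H\le h$. If $H=0$, then $2\Gamma K\le\alpha$, and we use the linear length algorithm. In Sections IV and V and in the lemmas of Section VI we assume $H\ge1$.

*Definition 2:* A *window of level $j$*, for $0\le j\le H$, is an interval $[iR_j,(i+1)R_j)$ with $i$ an integer. For $a\ge0$ let

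$$\beta(a)=a+\gamma\sum_{j=1}^H(a\bmod R_j).$$

The windows are nested because $B$ is an integer. Put $\kappa=1+\epsilon/4$.

*Fact 1:* Let $0\le a\le a'$.

a) $\beta(a)\ge a$ and $\beta(0)=0$.

b) $\beta(a')-\beta(a)\le\kappa(a'-a)-\gamma\sum R_j$. The sum is over the levels $j\ge1$ at which $a$ and $a'$ lie in different windows.

c) $\beta(a')\ge\beta(a)$ if $a$ and $a'$ share a window of level $H$. The same holds if, for some $j\ge1$, $a$ is a multiple of $R_j$ and $a,a'$ share a window of level $j-1$.

*Proof:* Part a) is clear. The term $a\bmod R_j$ grows at rate 1 and falls by $R_j$ at each window boundary, and $H\gamma\le\epsilon/4$. This gives b). In c), each term either is zero at $a$ or has no boundary between $a$ and $a'$. ■

A *label* $x$ is a walk starting at $s$, and $xe$ is its extension by a link $e$. The algorithm gives each label a *length* $\ell(x)$ when it creates it. The *key* of $x$ is $b(x)=\beta(\ell(x))$. The empty walk has length 0.

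## IV. The Ranked Label Setting (RLS) Algorithm

### A. Clusters and Rounds

The algorithm is a recursion of depth $H$. A call CLUSTER$(j,z)$ is a *cluster* of level $j$ with *leader* $z$. It consists of one or more calls ROUND$(j,\cdot)$, called its *rounds*. The whole run is regarded as a cluster of level 0, with one round and with the empty walk as leader.

At any moment at most one cluster of each level $j$ is in progress. Its current *rank* is $\rho_j$. The table $T_j$ summarizes the finished clusters of level $j$ within the current round of level $j-1$. The vector $w$ in EXAMINE is the price vector of the current cluster of level $H$, defined in Section IV-B.

**Algorithm 1** RLS algorithm

```
ROUND(0, {empty walk at s})

procedure ROUND(j, S)
  P_j ← S
  if j < H then start an empty table T_{j+1}     {missing entries are ∞}
  while P_j is not empty do
    remove a label x of least length from P_j
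    if j < H then CLUSTER(j+1, x) else EXAMINE(x)

procedure CLUSTER(j, z)
  ρ_j ← 0;  S ← {z}
  loop
    W_j ← ∅;  ROUND(j, S)
    toss a fair coin;  if tails then leave the loop
    ρ_j ← ρ_j + 1;  S ← W_j
  for each label y accepted during this call, with end node v, do
    T_j(v) ← min{ T_j(v), b(y) − μ_j ρ_j }

procedure EXAMINE(x)                             {v is the end node of x}
  if b(x) − μ_j ρ_j ≥ T_j(v) + μ_j for some 1 ≤ j ≤ H then
    park x in W_j, for the least such j
  else if the current round of level H has accepted a label at v then
    drop x
  else
    accept x
    for each link e leaving v do
      create xe with ℓ(xe) = ℓ(x) + c_e + w·d_e
      if ℓ(xe) ≥ R_0 then discard xe
      else insert xe in P_j, where j is the largest level
           at which ℓ(x) and ℓ(xe) share a window
```

The run is *aborted* if a rank reaches $Z$ or more than $N^3$ labels are created. Otherwise it returns, for each node, an accepted label of least length ending there, if one exists. Labels are stored with parent pointers.

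By induction, every label examined during a cluster of level $j$ extends its leader, and its length lies in the same window of level $j$ as that of the leader. We call this the window of the cluster.

### B. Price Vectors

Each cluster $C$ has a vector $L_C$, which estimates the weight vector of its leader, and a *price vector*

$$w_C=\exp(L_C/\Lambda)/K .$$

At level 0 we set $L_C=0$. Any other cluster is *priced* when a label is first accepted during it, after the clusters that contain it. Clusters that accept no label are never priced.

Let $C$ have level $j\ge1$ and leader $z$. Let $C^-$ be the cluster of level $j-1$ that contains it, with leader $z^-$. Put

$$u=d(z)-d(z^-),\qquad\tau_j=\Lambda2^{-j-1},\qquad\sigma_j=12\alpha Z/\tau_j^2 .$$

Draw $q=\lceil\sigma_j\|u\|\rceil$ indices independently, choosing $i$ with probability $u_i/\|u\|$. Let $X_i$ be $\|u\|/q$ times the number of draws of $i$. If $u=0$, let $X=0$. Set

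$$L_C=L_{C^-}+(X-\tfrac12\tau_j\mathbf 1)_+ .$$

We call this estimate *accurate* if

$$(u-\tau_j\mathbf 1)_+\le L_C-L_{C^-}\le u. \tag{2}$$

This holds whenever $|X_i-u_i|\le\tau_j/2$ for all $i$.

Whether or not the estimates are accurate, every price is at least $1/K$. Hence, for any label $x$ and any prefix $z$ of $x$,

$$c(x)\le\ell(x),\qquad\|d(x)-d(z)\|\le K(\ell(x)-\ell(z)). \tag{3}$$

## V. Quality of the Paths

### A. Weights and Prices

*Lemma 1:* Suppose that all estimates made so far are accurate.

a) Every label $x$ created so far and not discarded satisfies $d(x)\le\alpha\mathbf 1$.

b) If a priced cluster $C$ of level $H$ lies in a cluster $C'$ of level $j$, then $\|w_C-w_{C'}\|\le3R_j/\Lambda$.

*Proof:* Let $\varphi(x)=\exp(d(x)/\Lambda)/K$. Suppose that $xe$ is created in a cluster $C$ of level $H$ with leader $z$. Summing (2) over the levels gives $d(z)\le L_C+(\Lambda/2)\mathbf 1$. By (3), $\|d(x)-d(z)\|\le KR_H\le\Lambda/4$. Also $d_e\le\mathbf 1\le(\Lambda/4)\mathbf 1$.

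Therefore $d(xe)\le L_C+\Lambda\mathbf 1$, and so $\varphi(xe)\le3w_C$. By convexity of $\exp$,

$$\|\varphi(xe)-\varphi(x)\|\le\frac{\varphi(xe)\cdot d_e}{\Lambda}\le\frac3\Lambda\big(\ell(xe)-\ell(x)\big).$$

Adding these inequalities along a walk, we obtain for every prefix $z$ of a label $x$

$$\|\varphi(x)-\varphi(z)\|\le3(\ell(x)-\ell(z))/\Lambda. \tag{4}$$

For a), take $z$ to be the empty walk. Then $\|\varphi(x)\|\le1+3R_0/\Lambda\le2$, so $d_i(x)\le\Lambda\ln2K=\alpha$.

For b), let $z$ and $z'$ be the leaders of $C$ and $C'$. By (2), $L_{C'}\le d(z')$ and $0\le L_C-L_{C'}\le d(z)-d(z')$. Multiplying componentwise,

$$0\le w_C-w_{C'}=w_{C'}\big(\exp((L_C-L_{C'})/\Lambda)-\mathbf 1\big)\le\varphi(z)-\varphi(z').$$

Now apply (4) and $\ell(z)-\ell(z')<R_j$. ■

### B. A Potential Function

In the rest of this section we consider a run that is not aborted and in which all estimates are accurate.

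*Definition 3:* Consider one examination of a label $x$. For $1\le j\le H$, let $\rho_j$ be the current rank and $\rho_j^*$ the final rank of the cluster of level $j$ then in progress. The *credits* and the *potential* of this examination are

$$g_j=\mu_j\Big(\rho_j^*+\frac{\rho_j}{4Z}\Big),\qquad\Psi=b(x)-\sum_{j=1}^Hg_j .$$

For an accepted label $x$, let $\Psi(x)$ be the potential of the examination that accepts it. Let $w(x)$ be the price vector used to extend it.

Ranks are at most $Z-1$, so

$$0\le g_j\le\frac{\gamma R_j}2,\qquad\sum_{i>j}g_i\le\gamma R_{j+1}=\frac{2Z\mu_j}B. \tag{5}$$

The total credit is thus at most $\gamma R_1=4/(hB)\le1$. By Fact 1 a),

$$\ell(x)\le\Psi(x)+1. \tag{6}$$

*Lemma 2:* Let $x$ be accepted, let $e$ leave its end node, and suppose that $xe$ is not discarded. Then there is an accepted label $y$ ending at the head of $e$ such that

$$\Psi(y)+2\|w(y)-w(x)\|\le\Psi(x)+\kappa\big(\ell(xe)-\ell(x)\big).$$

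*Proof:* We pass from the examination that accepts $x$ to an accepting examination at the head $v$ of $e$ by a sequence of steps. In the first step we disregard an increase of $\kappa(\ell(xe)-\ell(x))$ in the potential. We show that each step is then of one of two kinds.

- A *neutral* step keeps all the clusters and does not raise the potential.
- A step *of level $j\ge1$* keeps the clusters of levels below $j$ and lowers the potential by at least $\mu_j/2$.

The first step leads to the first examination of $xe$.

**Case 1:** $xe$ is inserted in $P_H$. It is examined in the same round, with the same credits. The step is neutral by Fact 1 b).

**Case 2:** $xe$ is inserted in $P_{j-1}$, where $1\le j\le H$. It is first examined within the current round of level $j-1$, so the credits of levels below $j$ do not change. The lengths $\ell(x)$ and $\ell(xe)$ lie in different windows at every level $i\ge j$. For each such $i$, Fact 1 b) lowers the key by $\gamma R_i$, while by (5) the loss of credit is at most $\gamma R_i/2$. The potential falls by at least $\gamma R_j/2\ge\mu_j/2$, so the step has level $j$.

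Now consider any examination of $xe$. If it accepts $xe$, we stop with $y=xe$. Otherwise one of three cases occurs.

**Case 3:** $xe$ is dropped. The same round of level $H$ has already accepted a label $y$ at $v$. This round examines labels in order of nondecreasing length, so $\ell(y)\le\ell(xe)$. By Fact 1 c), the step to $y$ is neutral. We stop.

**Case 4:** $xe$ is parked in $W_j$, and the coin tossed after this round of level $j$ shows heads. We step to the next examination of $xe$, which takes place in the next round of the same cluster. Credits of levels below $j$ do not change, and $g_j$ grows by $\mu_j/(4Z)$. If $j=H$, the step is neutral. If $j<H$, then by (5) and $B\ge10Z^2$ the potential falls by at least

$$\frac{\mu_j}{4Z}-\frac{2Z\mu_j}B\ge\frac{\mu_j}{2B}=\frac{\mu_{j+1}}2 .$$

So the step has level $j+1$.

**Case 5:** $xe$ is parked in $W_j$, and the coin shows tails. Then $\rho_j=\rho_j^*$. The entry $T_j(v)$ equals $b(y)-\mu_j\rho$, where $y$ was accepted at $v$ by an earlier cluster of level $j$ with final rank $\rho$. That cluster belongs to the same round of level $j-1$. The parking test gives

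$$b(xe)-\mu_j\rho_j^*\ge b(y)-\mu_j\rho+\mu_j .$$

The two examinations have the same credits at levels below $j$. By (5), the step to $y$ lowers the potential by at least $\mu_j-\mu_j/4-2Z\mu_j/B\ge\mu_j/2$. It has level $j$, and we stop.

The run is finite, so the sequence ends at an accepted label $y$. If all steps are neutral, then $w(y)=w(x)$ and the lemma follows. Otherwise let $j$ be the least level of a step. Then $x$ and $y$ are accepted in the same cluster of level $j-1$. By Lemma 1 b),

$$2\|w(y)-w(x)\|\le\frac{12R_{j-1}}\Lambda=\frac{24BZ\mu_j}{\gamma\Lambda}\le\frac{\mu_j}2 .$$

This is paid for by the step of level $j$. ■

### C. Performance Bound

*Theorem 1:* If the run is not aborted and all estimates are accurate, then for every feasible node the label $x$ returned satisfies $c(x)\le(1+\epsilon)\Gamma$ and $d(x)\le\alpha\mathbf 1$.

*Proof:* Let $e_1,\dots,e_r$ be a feasible path. We construct accepted labels $x_0,\dots,x_r$ along it, each of length at most $\Gamma+5$, by applying Lemma 2 repeatedly. The empty walk $x_0$ is accepted at once, because all tables are empty. It has $\Psi(x_0)\le0$ and $w(x_0)=\mathbf 1/K$.

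Suppose that $x_0,\dots,x_{k-1}$ have been constructed. For $i\le k$ put

$$\lambda_i=c_{e_i}+w(x_{i-1})\cdot d_{e_i},\qquad A=\sum_{i=1}^{k-1}\|w(x_i)-w(x_{i-1})\| .$$

Let $\bar w$ be the componentwise maximum of $w(x_0),\dots,w(x_{k-1})$. Then $\|\bar w\|\le1+A$. Since the path is feasible,

$$\sum_{i=1}^k\lambda_i\le\Gamma+\bar w\cdot\sum_{i=1}^kd_{e_i}\le\Gamma+1+A .$$

Adding the inequalities of Lemma 2 for the first $k-1$ links and using $\kappa\le2$, we obtain

$$\Psi(x_{k-1})+\kappa\lambda_k\le\kappa\sum_{i=1}^k\lambda_i-2A\le\kappa(\Gamma+1)\le\Gamma+4 .$$

By (6), $\ell(x_{k-1}e_k)\le\Gamma+5<R_0$, so this label is not discarded. Lemma 2 now gives an accepted label $x_k$ with $\Psi(x_k)\le\Gamma+4$. By (6), $\ell(x_k)\le\Gamma+5$.

The label returned at the end of the path is no longer than $x_r$. Since $\Gamma+5\le(1+\epsilon)\Gamma$, the theorem follows from (3) and Lemma 1 a). ■

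## VI. Complexity Analysis

### A. The Number of Visits to a Node

A cluster or a round *visits* $v$ if a label ending at $v$ is accepted during it. The next two lemmas do not assume that the estimates are accurate, and they include aborted runs.

*Lemma 3:* For every node $v$ and level $j$, the expected number of rounds of level $j$ that visit $v$ is at most $M^j$. The same bound holds for clusters.

*Proof:* The claim is clear for $j=0$. Let $j\ge1$. Think of the coin tosses of each cluster as an infinite sequence drawn in advance. When a cluster of level $j$ first visits $v$, its unread tosses are independent of everything that has happened. Call the cluster *lucky* if the next two of them are heads.

Given the past, the cluster is lucky with probability $1/4$. The expected number of its rounds from the current one onward is at most 2. Summing over the successive clusters that visit $v$, we get

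$$\mathbb E[\text{visiting rounds}]\le2\,\mathbb E[\text{visiting clusters}]=8\,\mathbb E[\text{lucky clusters}]. \tag{7}$$

Fix a round of level $j-1$ that visits $v$. A label inserted in $P_{j-1}$ during this round lies in a later window of level $j$ than the cluster that created it. So the clusters of level $j$ are started in nondecreasing order of their windows.

Let $a$ be the left end of the window of the first of them that visits $v$. When that cluster finishes, $T_j(v)\le\beta(a)+2R_j$ by Fact 1 b). By Fact 1 c), every value written in $T_j(v)$ during the round is at least $\beta(a)-Z\mu_j\ge\beta(a)-R_j$.

Suppose that a later lucky cluster first visits $v$ with label $x$ at rank $\rho$. Since $x$ was not parked, $b(x)-\mu_j\rho<T_j(v)+\mu_j$. If the cluster finishes, its final rank is at least $\rho+2$, so it lowers $T_j(v)$ by more than $\mu_j$. This can happen at most $3R_j/\mu_j=6Z/\gamma$ times.

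Allowing for the first cluster and for one left unfinished by an abort, the round contains at most $6Z/\gamma+2\le M/8$ lucky clusters. The lemma follows from (7) by induction on $j$. ■

### B. Running Time

*Lemma 4:* Each label is examined at most $HZ+1$ times.

*Proof:* A label parked at level $j$ has passed the tests of the levels below $j$. The ranks and tables in those tests do not change until the current cluster of level $j$ ends, and the label is not examined again outside this cluster. Hence the level at which a label is parked never decreases. At each level it is parked within a single cluster, and at most once in each of its at most $Z$ rounds. ■

*Theorem 2:* For $H\ge1$, the RLS algorithm can be implemented in expected time $O(mK)$.

*Proof:* Store queues, tables and sets of visited nodes in balanced search trees. There are $O(N^3)$ labels, so each operation takes time $O(Z)$. A window can be located by binary search in the same time. We divide the work into three parts.

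*1) Handling labels.* A round of level $H$ accepts at most one label at each node. By Lemma 3, the expected number of labels is at most $1+mM^H$.

Every cluster is started just before an examination of its leader. So one examination accounts for at most $H$ new clusters, each with at most $Z$ rounds. Including queue and table operations, the examination costs $O(HZ)$. By Lemma 4, a label costs $O(H^2Z^2)$ in all.

The minimality of $H$ gives $B^{H-1}<8\Gamma K/\Lambda$. Since $B\ge8M$ and $M=O(Zh)$,

$$H^2Z^2M^H\le H^28^{1-H}Z^2MB^{H-1}=O(Z^2MK/\Lambda)=O(K). \tag{8}$$

This part therefore takes expected time $O(mK)$.

*2) Pricing clusters.* Compute the prefix sums of every vector $d_e$ at the start, in time $O(mK)$. With each label $x$, store $\|d(x)\|$ and pointers to the prefixes that are shorter by $1,2,4,\dots$ links. This costs $O(Z)$ per label.

To draw an index in Section IV-B, choose a uniform number between $\|d(z^-)\|$ and $\|d(z)\|$. Locate the corresponding link by the pointers, and the corresponding index by binary search. One draw takes time $O(Z)$.

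The vector $L_C$ of the innermost priced cluster in progress is kept in one array. Its changed entries are restored when the cluster ends. With each priced cluster we also store the nonzero entries of $w_C-w_{C^-}$.

By (3), $\|u\|\le KR_{j-1}$ at level $j$. So pricing a cluster of level $j$ costs $O(Z+Z\sigma_jKR_{j-1})$, where $\sigma_j=O(4^jZh/\Lambda)$. By Lemma 3, the expected number of priced clusters of level $j$ is at most $nM^j$. The expected total is

$$O(nZM^H)+O\Big(\frac{nKZ^2h}\Lambda\sum_{j=1}^H\frac{(4M)^j}{B^{j-1}}\Big)=O(nK)+O\Big(\frac{nKZ^2hM}\Lambda\Big)=O(nK).$$

*3) Computing lengths.* If $C_0,\dots,C_H$ are the clusters in progress, then

$$w_{C_H}\cdot d_e=\frac{\|d_e\|}K+\sum_{j=1}^H(w_{C_j}-w_{C_{j-1}})\cdot d_e .$$

Compute the $j$th term once for each pair $(C_j,e)$, and keep it in a search tree belonging to $C_j$. Looking up the terms costs $O(HZ)$ per label, which is covered by part 1).

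Since $\|X\|=\|u\|$, the vector $w_{C_j}-w_{C_{j-1}}$ has at most $2\|u\|/\tau_j=O(2^jKR_{j-1}/\Lambda)$ nonzero entries. A pair $(C_j,e)$ occurs only if $C_j$ visits the tail of $e$. By Lemma 3, the expected total is

$$O\Big(\frac{mK}\Lambda\sum_{j=1}^H\frac{(2M)^j}{B^{j-1}}\Big)=O(mKM/\Lambda)=O(mK).\qquad■$$

### C. The Main Result

*Theorem 3:* Fix $\epsilon\in(0,1]$. There is a randomized algorithm for the MCP problem that runs in expected time $O(mK+n\log n)$ and has the following property with probability $1-O((mK)^{-2})$. For every feasible node $t$ it returns an $s$-$t$ walk $p$ with

$$c(p)\le(1+\epsilon)\Delta_0,\qquad d_i(p)\le\alpha\Delta_i\quad(1\le i\le K),$$

where $\alpha=O(\log^3(mK)\log^3K)$. The walks are represented together by parent pointers. Any one of them can be written out as a path within the same time bound.

*Proof:* If $H=0$, use (1). Otherwise, by Theorems 1 and 2, it remains to bound the probability of an abort or an inaccurate estimate.

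By (8), the expected numbers of labels and of clusters are $O(N)$. Markov's inequality shows that more than $N^3$ labels are created with probability $O(N^{-2})$. A new cluster reaches rank $Z$ with probability at most $2^{-Z}\le N^{-4}$. So some cluster does so with probability $O(N^{-3})$.

Consider an estimate with $u\ne0$, made when all earlier ones are accurate. By Lemma 1 a), $u_i\le\alpha$. The variable $X_i$ has mean $u_i$ and is a sum of independent variables in $[0,1/\sigma_j]$. Bernstein's inequality, with $\tau_j/2\le\alpha$, gives

$$\Pr\big[|X_i-u_i|>\tau_j/2\big]\le2\exp\Big(-\frac{\sigma_j\tau_j^2}{12\alpha}\Big)=2\exp(-Z).$$

Summing over indices and clusters, some estimate is inaccurate with probability $O(NK\exp(-Z))=O(N^{-2})$. ■

## VII. Optimization, Routing Trees and Sparse Weights

### A. Minimum Cost and Min-Max Paths

*Corollary 1:* Fix a destination $t$ reachable from $s$. Each of the following can be found with probability $1-O(N^{-2}\log N)$.

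a) An $s$-$t$ path whose largest weight is at most $2\alpha$ times the minimum possible, in expected time $O((mK+n\log n)\log\log4K)$.

b) If costs are positive and some $s$-$t$ path meets $\Delta_1,\dots,\Delta_K$: an $s$-$t$ path that meets $\alpha\Delta_1,\dots,\alpha\Delta_K$ and costs at most $(1+\epsilon)^2$ times as much as the cheapest such path. The expected time is $O((mK+n\log n)\log N)$.

*Proof:* For a), set all costs to zero and let $U$ be the minimum of $\|d(p)\|$ over $s$-$t$ paths. If $U=0$ we are done. Otherwise the optimum lies in $[U/K,U]$. Take as candidates for the common bound the numbers $U2^{-k}$ with $0\le k\le\lceil\log_2K\rceil$.

For b), take as candidates for $\Delta_0$ the numbers $c_e(1+\epsilon)^k$ with $0\le k\le\lceil\log_{1+\epsilon}n\rceil$. One of them lies between the optimum and $1+\epsilon$ times the optimum.

In both cases perform a binary search by median selection. Call a candidate successful if the path returned satisfies the conclusion of Theorem 3, which can be checked in time $O(nK)$. With the stated probability, every tested candidate that is at least the optimum succeeds. The search then ends with a successful candidate no larger than the least candidate that is at least the optimum. ■

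### B. A Single Routing Tree

Subpaths of good multi-constrained paths need not be the paths chosen for their own end nodes. This is an obstacle to hop-by-hop routing [16]. The next result removes it at a logarithmic price. When applied to the reversed network, it gives each feasible node a single next hop toward a common destination.

*Theorem 4:* With the time and probability of Theorem 3, one can find a tree directed away from $s$ that contains every feasible node. Each tree path from $s$ to a feasible node has cost $O(\log n)\Delta_0$ and $i$th weight $O(\alpha\log n)\Delta_i$ for all $i$.

*Proof:* If $H=0$, the shortest path tree will do. Otherwise take the returned walks. Each has cost below $2\Gamma$ and weights at most $\alpha$. Give them independent uniform priorities in $(0,1)$.

For each node $v\ne s$ on these walks, let its *owner* be the walk of least priority through $v$. Let the parent link of $v$ be the link by which the owner first enters $v$. These links are found by one pass over the accepted labels, from the leaves of the label tree upward.

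Follow parent links from any node. The priority of the owner never increases. While the owner stays the same, we move strictly backward along it. Hence we reach $s$, and the links with a given owner are distinct links of that walk. It suffices to show that there are $O(\log n)$ changes of owner.

Reveal the priority of a walk when we first reach one of its nodes. All priorities revealed earlier are at least the current one. So, given the past and given that the owner changes, the priority is halved or better with probability at least $1/2$.

Let $g=\lceil\log_24n\rceil$. By Hoeffding's inequality, $8g$ changes occur with fewer than $g$ halvings with probability at most $\exp(-9g/4)\le1/(4n)$. With probability at least $3/4$ all priorities exceed $1/(4n)$, and then $g$ halvings are impossible. So with probability at least $1/2$, every node has fewer than $8g$ changes. This can be checked in time $O(n)$, and we repeat the construction until it holds. ■

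### C. Sparse Weights

If most weights are zero, the input may be much smaller than $mK$. Let $\nu$ be the number of links plus the number of nonzero weights.

*Theorem 5:* For every fixed $\delta\in(0,1]$, the conclusion of Theorem 3 holds with $\alpha=(\log N)^{O(1/\delta)}$ and expected time $O(\nu K^\delta\log^6N)$, when the nonzero weights are given as lists.

*Proof:* Increase $B$, if necessary, to $\lceil M^{1/\delta}\rceil$, and define $\Lambda$, $\alpha$, $R_j$, $\mu_j$ and $H$ from the new $B$. If $H=0$, use (1). Otherwise set $L_C=d(z)$ exactly, where $z$ is the leader of $C$. Then (2) always holds. Theorem 1, Lemmas 3 and 4, the bound (8) and the bound on the probability of an abort remain valid, since they use only lower bounds on $B$ and $\Lambda$.

Store $d(x)$ for each label in a balanced tree, copying only the changed search paths when a link is appended. Creating $xe$ then costs $O(Z)$ for each nonzero weight of $e$, in addition to the $O(H^2Z^2)$ of Theorem 2. Each link is appended at most $M^H$ times in expectation. Finally, $M^H\le MB^{\delta(H-1)}\le MK^\delta$ and $MH^2Z^2=O(\log^6N)$. ■

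## VIII. Summary

We have shown that any number of additive QoS constraints can be met up to a polylogarithmic factor, with cost within $1+\epsilon$ of its bound, in $O(mK+n\log n)$ expected time. The algorithm solves no linear program. It combines exponential prices, a dominance test with margins at several scales, ranks raised after each search, and sampled price updates. The same run serves all destinations and yields a routing tree at a further logarithmic loss.

The result is asymptotic. Our constants are large, the guarantee improves on the factor $K$ only for large $K$, and we report no simulations. Two questions remain. The first is whether the exponent of the logarithm, which is 6 here when $K$ is polynomial in $n$, can be brought in the same time to the value 2 suggested by [4] and [11]. The second is whether the factor $K^\delta$ can be removed from Theorem 5.
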